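\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[numbers]{natbib}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\eps}{\varepsilon}
\newcommand{\id}{\mathrm{id}}
\newcommand{\mix}{\mathrm{mix}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{algo}{Algorithm}

\title{The Value of Seeing the Forecasts First:\\ Sharp Regret for Logarithmic Pooling of Calibrated Gaussians}
\author{Claude}
\date{Autonomous unpublished manuscript}

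\begin{document}
\maketitle

\begin{abstract}
In each of $T$ rounds, $m$ calibrated experts issue Gaussian forecasts of a point in $\RR^d$, with no bounds on their means or covariances. An aggregator combines them by logarithmic pooling, which for Gaussians is the fusion rule known as covariance intersection, and competes under log loss with the best fixed weights. Neyman and Roughgarden, who introduced this game for finitely many outcomes, make the aggregator commit to weights before seeing the forecasts. We ask what this commitment costs, and answer by finding the minimax regret with and without it, including the leading constant. With commitment, the regret is asymptotic to $\frac{m-1}{3}\ln^3 T$ in every fixed dimension. Seeing the forecasts first halves it when $d\ge2$, and lowers it to $\frac{m-1}{2}\ln^2 T$ when $d=1$. All three rates are attained by a tree of exponential-weights learners whose learning rates increase with depth.
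\end{abstract}

\section{Introduction}

\subsection{Logarithmic pooling of Gaussian forecasts}
Let $m$ experts report Gaussian distributions $N(\mu_i,A_i^{-1})$ for an unknown $Y\in\RR^d$. Given weights $\w$ in the simplex $\Delta^m$, the \emph{logarithmic pool} is the normalized weighted geometric mean of the reported densities. It is the Gaussian with precision matrix and mean
\[A_\w=\sum_i w_iA_i,\qquad \mu_\w=A_\w^{-1}\sum_i w_iA_i\mu_i.\]
In sensor fusion these formulas are called \emph{covariance intersection}, a standard way to combine estimates whose errors are correlated in an unknown way \citep{ju97,kedh22}.

\subsection{Learning the weights}
The usual practice is to pick the weights that minimize the determinant or trace of the pooled covariance. Under log loss, this can lose a constant amount in every round.

\begin{example}
Let $Y=X_1+X_2$, where $X_1\sim N(0,1.1)$ and $X_2\sim N(0,1)$ are independent. Expert $i$ observes $X_i$, so the reports are $N(X_1,1)$ and $N(X_2,1.1)$. Minimizing the pooled variance puts all weight on Expert 1. Omitting the constant $\frac12\ln2\pi$, the expected loss is then $0.5$, while equal weights give about $0.27$.
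\end{example}

Good weights depend on how the errors are related, so it makes sense to learn them. Some assumption is needed: if two experts report $N(\pm M,1)$, an adversary who controls the outcome can force regret $M^2/2$ in one round. Neyman and Roughgarden \citep{nr22} proposed to assume only that each expert is \emph{calibrated}, leaving the dependence among the experts to the adversary. For a fixed number of experts and $n$ outcomes they obtained expected regret $O(n\sqrt T\log T)$. Because it grows with $n$, this bound says nothing about real-valued outcomes.

\subsection{Choosing when to choose the weights}
The algorithm in \citep{nr22} is \emph{blind}: it fixes its weights before the reports arrive. The reason given there is that a \emph{sighted} algorithm, which reads the reports first, could tune the weights to imitate some other pooling method. With two outcomes it can indeed reproduce any linear pool.

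With Gaussian reports, a sighted algorithm is still confined to an $(m-1)$-parameter family of Gaussians. Sighted rules are also the ones that practitioners use. So both protocols are meaningful, and we can compare them. \emph{How much regret is saved by seeing the forecasts before weighting them?}

\subsection{Our main result}
For fixed $m\ge2$ and $d\ge1$, the minimax expected regret is $1+o(1)$ times the following quantity (Theorem~\ref{thm:main}).
\begin{center}
\begin{tabular}{lcc}
\toprule
 & Blind & Sighted\\
\midrule
$d=1$ & $\frac{m-1}{3}\ln^3T$ & $\frac{m-1}{2}\ln^2T$\\[4pt]
$d\ge2$ & $\frac{m-1}{3}\ln^3T$ & $\frac{m-1}{6}\ln^3T$\\
\bottomrule
\end{tabular}
\end{center}
An aggregator that may output any density has regret $O(\log T)$ against the same benchmark (Corollary~\ref{cor:ext}). Thus sight does not amount to a free choice of forecast, even on the line.

The proof rests on three ideas. The first is that outliers matter less at finer scales. The algorithm must in effect locate $m-1$ weights to within $T^{-1/2}$, which takes $\frac{m-1}{2}\ln T$ nats. Each nat has a price $\kappa(q)$, where $q$ bounds the experts' squared standardized errors. At resolution $r$, we can afford about $r^{-2}$ rounds that violate this bound, so calibration lets us take $q\approx2\ln(Tr^2)$. Summing over scales gives $\frac{m-1}{2}\int_0^{\ln T}\kappa(2s)\,ds$.

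The second idea determines the price. A blind algorithm is hurt when the experts disagree about the variance in the direction of an outlier, and this gives $\kappa(q)\approx q^2/2$. To hurt a sighted algorithm, the adversary needs \emph{two} possible outliers that favor different experts under the same reports. A disagreement about variances must then be split between two axes, which gives $q^2/4$. On the line there is no second axis, and the best the adversary can do is a disagreement about the mean, which gives $q$.

The third idea is for the lower bound, where the adversary has to steer the optimal weights while keeping every expert exactly calibrated. We randomize the origin and the units of measurement. Calibration then reduces to a condition on the marginal law of each standardized error, which we satisfy by an explicit construction.

\section{Related work}

\subsection{Probabilistic opinion pooling}
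Covariance intersection is due to Julier and Uhlmann \citep{ju97}. Koliander et al.\ \citep{kedh22} survey its connection with logarithmic pooling. Weights for logarithmic pools of densities have been chosen by entropy, divergence and Bayesian criteria \citep{cvcb15}, without regret guarantees. The closest work to ours is \citep{nr22}, from which we take the calibrated adversary and the benchmark. More recently, Balsubramani \citep{bal26} discusses logarithmic pooling as online convex optimization, and Guo, Li and Mu \citep{glm26} aggregate calibrated forecasts against a decision-making benchmark. We know of no earlier determination of the regret for calibrated Gaussian reports in either protocol.

\subsection{Online prediction with expert advice}
Exp-concave losses admit logarithmic regret \citep{hak07}, but our losses are not exp-concave with any uniform parameter. Hazan, Koren and Levy \citep{hkl14} showed that a poor exp-concavity parameter is a real obstacle in logistic regression. Gr\"unwald and Kot{\l}owski \citep{gk10} showed that predictors confined to a misspecified exponential family pay $\frac12\ln T$ times a ratio of variances. Our $\kappa$ plays the role of that ratio, but varies with the scale.

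The gap between our protocols is an instance of the gap between averaging predictions and Vovk's aggregating algorithm \citep{vovk90,kw99}. We use the minimax link between mixability and its stochastic version, as developed by van Erven et al.\ \citep{vgmrw15}. Running exponential weights at several scales is a form of chaining \citep{cl99,gg15}. Our lower bound uses an adversary that tracks the current leader, as in quadratic games \citep{tw00,abrt08}, and the classical device of a nearly invariant prior.

\section{Preliminaries}
Throughout, $m\ge2$ and $d\ge1$ are fixed, $T$ is sufficiently large, and $\tau:=\ln T$. Implied constants may depend on $m$ and $d$.

\subsection{Calibration property}
\begin{definition}
A joint law of nondegenerate Gaussian reports and an outcome $Y$ has the \emph{calibration property} if, for every $i$, the conditional law of $Y$ given $(\mu_i,A_i)$ is $N(\mu_i,A_i^{-1})$.
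\end{definition}

Let $Q_i(y):=(y-\mu_i)^\top A_i(y-\mu_i)$ and $Q(y):=\max_iQ_i(y)$. Under calibration each $Q_i(Y)$ is $\chi^2_d$. Hence $\EE\,Q(Y)^2=O(1)$, and Chernoff's bound gives
\begin{equation}\label{eq:tail}
\PP[Q(Y)>q]\le m(eq/d)^{d/2}e^{-q/2}\qquad(q\ge d).
\end{equation}

\subsection{Our online learning setting}
The log loss of the pool on outcome $y$ is
\begin{equation}\label{eq:loss}
L_y(\w)=\frac12\sum_iw_iQ_i(y)+\ln\int\exp\Big(-\frac12\sum_iw_iQ_i(x)\Big)dx.
\end{equation}
Round $t$ proceeds as follows.
\begin{enumerate}[label=(\arabic*)]
\item In the \emph{blind} protocol, the algorithm announces $\w^t\in\Delta^m$.
\item The adversary, knowing everything so far, selects a law with the calibration property. Reports and an outcome $Y^t$ are drawn from it, and the reports are revealed.
\item In the \emph{sighted} protocol, the algorithm announces $\w^t\in\Delta^m$ now.
\item The outcome is revealed, which determines the loss function $L^t:=L_{Y^t}$.
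\end{enumerate}
The regret is $\sum_tL^t(\w^t)-\min_{\w\in\Delta^m}\sum_tL^t(\w)$. Let $\mathcal R_T$ be the infimum over (possibly randomized) algorithms of the supremum over adversaries of its expectation. We treat all cases together by setting
\[\kappa(q):=\begin{cases}(q^2+d)/2&\text{blind},\\ (q+1)^2/4&\text{sighted, }d\ge2,\\ q&\text{sighted, }d=1.\end{cases}\]

\subsection{Our algorithm}
Let $b:=\lceil e^{\sqrt\tau}\rceil$, $J:=\lceil2\tau/\ln b\rceil$, $r_j:=b^{-j}$, and $\mathcal W:=\{\w\in\Delta^m:\min_iw_i\ge1/T\}$. A \emph{cell} of depth $j\le J$ is a nonempty set of the form
\[\{\w\in\mathcal W:\ k_ir_j\le\sqrt{w_i}\le(k_i+1)r_j\text{ for all }i\},\qquad k\in\{0,\dots,b^j-1\}^m.\]
Cells are compact and convex. Cutting each interval into $b$ equal parts arranges the cells in a tree with root $\mathcal W$. A cell has at most $2mb^{m-1}$ children. Indeed, its $b^m$ subcubes lie on at most $mb^{m-1}$ lines in direction $(1,\dots,1)$, and on each line at most two subcubes meet the surface $\sum_iw_i=1$.

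The outlier thresholds and learning rates are
\[q_j:=2\max\{0,\ln(Tr_j^2)\}+\sqrt\tau,\qquad \bar q:=10\tau,\qquad
\frac1{\eta_j}:=\begin{cases}\kappa(q_j)+\tau^{3/2}&\text{blind},\\ \kappa(q_j)&\text{sighted}.\end{cases}\]

\begin{algo}\label{alg}
In every round each cell proposes one of its points, and the root's proposal is played. A leaf always proposes the same point. A cell $K$ of depth $j<J$ does the following.
\begin{enumerate}[label=(\alph*)]
\item It gives each child a probability proportional to $\exp(-\eta_j\cdot\text{total loss of that child's past proposals})$. Let $\nu$ be the resulting distribution over the children's current proposals, and let
\[\mix_y:=-\eta_j^{-1}\ln\EE_{\uu\sim\nu}\,e^{-\eta_jL_y(\uu)}.\]
\item In the blind protocol, it proposes the mean of $\nu$.
\item In the sighted protocol, it proposes the least-norm minimizer over $\w\in K$ of
\[\sup_{y:\,Q(y)\le\bar q}\Big(L_y(\w)-\mix_y-\tau^3r_j^2\,\mathbf 1[Q(y)>q_j]\Big),\]
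or the mean of $\nu$ if there is no such $y$.
\end{enumerate}
\end{algo}

\begin{theorem}\label{thm:main}
In both protocols, as $T\to\infty$,
\[\mathcal R_T=(1+o(1))\,\frac{m-1}{2}\int_0^{\ln T}\kappa(2s)\,ds,\]
and Algorithm~\ref{alg} attains this bound. Thus $\mathcal R_T\sim\frac{m-1}3\ln^3T$ in the blind protocol. In the sighted protocol, $\mathcal R_T\sim\frac{m-1}6\ln^3T$ for $d\ge2$ and $\mathcal R_T\sim\frac{m-1}2\ln^2T$ for $d=1$.
\end{theorem}

\section{Proof of the upper bound}

\subsection{Outline of proof}
Over time, the quantities $\mix_y$ at a cell add up to little more than the loss of its best child. The task is therefore to compare the loss of the cell's own proposal with $\mix_y$.

\begin{lemma}\label{lem:merge}
The proposal $\w$ of any cell of depth $j<J$ satisfies
\[L_y(\w)-\mix_y\le\begin{cases}0&\text{if }Q(y)\le q_j,\\ \tau^3r_j^2&\text{if }Q(y)\le\bar q,\\ (d\tau+Q(y))/2&\text{for every }y.\end{cases}\]
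\end{lemma}

The middle bound is quadratic in the width of the cell, which is why deep cells can tolerate many outliers. Section~\ref{sec:slope} collects estimates on the loss. Sections~\ref{sec:blind} and~\ref{sec:sighted} prove the lemma for the two protocols, and Section~\ref{sec:sum} adds up the bounds along a branch of the tree.

\subsection{Slope and curvature of the loss}\label{sec:slope}
Let $Q_\w(y):=(y-\mu_\w)^\top A_\w(y-\mu_\w)$. Completing the square gives
\[Q_\w(y)=\sum_iw_iQ_i(y)-\min_x\sum_iw_iQ_i(x).\]
So $Q_\w(y)$ is convex in $\w$ and lies in $[0,Q(y)]$. Moreover $L_y(\w)=\frac12Q_\w(y)-\frac12\ln\det A_\w+\frac d2\ln2\pi$. If $\uu,\w\in\Delta^m$ and $\uu\ge a\w$ coordinatewise with $0<a\le1$, then $\uu=a\w+(1-a)\w'$ for some $\w'\in\Delta^m$, and $A_\uu\succeq aA_\w$. Therefore
\begin{equation}\label{eq:compare}
L_y(\uu)\le L_y(\w)+\tfrac d2\ln\tfrac1a+\tfrac{1-a}2Q(y).
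\end{equation}
Taking $a=1/T$ shows that $L_y$ varies by at most $(d\tau+Q(y))/2$ on $\mathcal W$. This proves the last case of Lemma~\ref{lem:merge}.

For a direction $\vv$, let $D:=\frac12\sum_iv_iQ_i$. Differentiating \eqref{eq:loss} gives
\begin{equation}\label{eq:derivs}
\partial_\vv L_y(\w)=D(y)-\EE_\w D,\qquad\partial^2_\vv L(\w)=\Var_\w D,
\end{equation}
where the moments are taken under the pool. In particular $L_y$ is convex, and its curvature does not depend on $y$.

\begin{lemma}\label{lem:slope}
Let $Q(y),Q(y')\le q$. At every $\w\in\mathcal W$ and for every $\vv$:
\begin{enumerate}[label=(\roman*)]
\item $(\partial_\vv L_y)^2\le\frac12(q^2+d)\,\partial_\vv^2L$.
\item $-\partial_\vv L_y\cdot\partial_\vv L_{y'}\le\frac14(q+1)^2\,\partial_\vv^2L$. If $d=1$, the factor $\frac14(q+1)^2$ may be replaced by $q$.
\item $(\partial_\vv L_y)^2\le\frac12(q+2d)\,\partial_\vv^2L+\frac12mq^2\sum_iv_i^2/w_i$.
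\end{enumerate}
\end{lemma}

\begin{proof}
The claims are invariant under affine changes of coordinates, so assume that the pool at $\w$ is $N(0,I)$. Then $|y|^2,|y'|^2\le q$. Write $D(x)=\frac12x^\top Mx+\beta\cdot x+\text{const}$, where $M=\sum_iv_iA_i$ and $\beta=-\sum_iv_iA_i\mu_i$. Define
\[\zeta:=\big(\beta,\ M/\sqrt2\big),\qquad\Phi(y):=\big(y,\ (yy^\top-I)/\sqrt2\big),\]
and use the Frobenius inner product on matrices. By \eqref{eq:derivs}, $\partial_\vv L_y=\langle\zeta,\Phi(y)\rangle$ and $\partial_\vv^2L=|\zeta|^2$. Also
\[\langle\Phi(y),\Phi(y')\rangle=y\cdot y'+\tfrac12\big((y\cdot y')^2-|y|^2-|y'|^2+d\big).\]
Thus $|\Phi(y)|^2=\frac12(|y|^4+d)$, and (i) follows from Cauchy--Schwarz.

For (ii), the largest eigenvalue of the quadratic form $\zeta\mapsto-\langle\zeta,\Phi(y)\rangle\langle\zeta,\Phi(y')\rangle$ is
\[\Gamma:=\tfrac12\big(|\Phi(y)||\Phi(y')|-\langle\Phi(y),\Phi(y')\rangle\big).\]
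Since $t+t^2/2\ge-1/2$ for all real $t$, we have $\Gamma\le\frac14(q^2+d+1+2q-d)=\frac14(q+1)^2$. When $d=1$,
\[2\langle\Phi(y),\Phi(y')\rangle=y^2y'^2+1-(y-y')^2,\qquad4|\Phi(y)|^2|\Phi(y')|^2=(y^2y'^2+1)^2+(y^2-y'^2)^2.\]
Hence $4\Gamma\le|y^2-y'^2|+(y-y')^2=2|y-y'|\max\{|y|,|y'|\}\le4q$.

For (iii), write
\[2\,\partial_\vv L_y=(\beta\cdot y-\tr M)+\sum_iv_i\,y^\top A_i(y-\mu_i).\]
The square of the first term is at most $(q+2d)|\zeta|^2$. Because $w_iA_i\preceq I$, we have $|y^\top A_i(y-\mu_i)|\le(y^\top A_iy\cdot Q_i(y))^{1/2}\le q/\sqrt{w_i}$. So the square of the second term is at most $mq^2\sum_iv_i^2/w_i$.
\end{proof}

\subsection{Combining proposals without the reports}\label{sec:blind}
\begin{proof}[Proof of Lemma~\ref{lem:merge}, blind protocol]
Write $\eta=\eta_j$ and $r=r_j$, and let $F(\uu):=e^{\eta(L_y(\w)-L_y(\uu))}$. Then $F(\w)=1$, and
\[L_y(\w)-\mix_y=\eta^{-1}\ln\EE_\nu F,\qquad\partial_\vv^2F=\eta F\cdot\big(\eta(\partial_\vv L_y)^2-\partial_\vv^2L\big).\]
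If $Q(y)\le q_j$, then $F$ is concave by Lemma~\ref{lem:slope}(i), so $\EE_\nu F\le1$.

Suppose only that $Q(y)\le\bar q$. Since $\eta\le\tau^{-3/2}$, we have $\eta(\bar q+2d)/2\le1$, and $F\le2$ on $\mathcal W$ by \eqref{eq:compare}. Lemma~\ref{lem:slope}(iii) then gives $\partial^2_\vv F(\uu)\le m\eta^2\bar q^2\sum_iv_i^2/u_i$. In other words, $F(\uu)-m\eta^2\bar q^2\sum_iu_i\ln u_i$ is concave. By Jensen's inequality and $\ln x\le x-1$,
\[\EE_\nu F-1\le m\eta^2\bar q^2\sum_i\EE_\nu\Big[u_i\ln\frac{u_i}{w_i}\Big]\le m\eta^2\bar q^2\sum_i\frac{\Var_\nu u_i}{w_i}.\]
Each $u_i$ lies in an interval of the form $[a^2,(a+r)^2]$, so
\[\Var_\nu u_i\le\big((a+r)^2-w_i\big)(w_i-a^2)=w_ir^2-\big(w_i-a(a+r)\big)^2\le w_ir^2.\]
Thus $L_y(\w)-\mix_y\le m^2\eta\bar q^2r^2\le\tau^3r^2$.
\end{proof}

\subsection{Combining proposals with the reports}\label{sec:sighted}
Here we have to turn the local inequality of Lemma~\ref{lem:slope}(ii) into a global one without losing a constant factor. We do this by comparing two differential inequalities.

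\begin{proof}[Proof of Lemma~\ref{lem:merge}, sighted protocol]
Write $\eta=\eta_j$, $r=r_j$, $\Omega:=\{Q\le\bar q\}$ and $\Omega_0:=\{Q\le q_j\}$. We may assume that $\Omega$ is nonempty, and must show that the minimum in step (c) is at most $0$. Since $K$ is compact, it suffices to treat finitely many $y\in\Omega$ at a time. Since $L_y$ is convex, the minimax theorem reduces this to the following claim: for every finitely supported distribution $P$ on $\Omega$, some $\w\in K$ satisfies
\[\EE_P[L_y(\w)-\mix_y]\le\tau^3r^2p,\qquad\text{where }p:=P(\Omega\setminus\Omega_0).\]
Let $\w$ minimize $\EE_PL_y$ over $K$. By Jensen's inequality, the left side is at most $\eta^{-1}\ln\EE_\nu\EE_Pe^{\eta(L_y(\w)-L_y(\uu))}$. It is therefore enough to show that for each $\uu\in K$,
\begin{equation}\label{eq:central}
\eta^{-1}\ln\EE_P\,e^{\eta(L_y(\w)-L_y(\uu))}\le\tau^3r^2p.
\end{equation}

Let $\vv:=\uu-\w$ and define $D$ as in \eqref{eq:derivs}. As $|v_i|\le2r$, the values of $D$ on $\Omega$ lie in an interval of length $B:=m\bar qr$. Note that $\eta B=O(1)$: at the root $\eta=O(1/\tau)$, and elsewhere $B=o(1)$ and $\eta\le1$. For $s\in[0,1]$, let $P_s$ be the distribution proportional to $e^{-\eta sD}P$, and put
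\[X(s):=\EE_{\w+s\vv}D,\qquad\tilde X(s):=\EE_{P_s}D.\]
By \eqref{eq:derivs}, $L_y(\w)-L_y(\uu)=-D(y)+\int_0^1X$. Also $\eta^{-1}\ln\EE_Pe^{-\eta D}=-\int_0^1\tilde X$. So the left side of \eqref{eq:central} equals $\int_0^1(X-\tilde X)$. The optimality of $\w$ gives $X(0)\le\tilde X(0)$.

Let $D_-$ and $D_+$ be the minimum and maximum of $D$ on the compact set $\Omega_0$, and let
\[\varphi(x):=\max\{0,(D_+-x)(x-D_-)\}.\]
(Set $\varphi:=0$ if $\Omega_0$ is empty.) This function is $B$-Lipschitz. Applying Lemma~\ref{lem:slope}(ii) to outcomes attaining $D_\pm$, we get
\[X'=-\partial^2_\vv L\le-\eta\varphi(X).\]
On the other hand,
\[\Var_{P_s}D=(D_+-\tilde X)(\tilde X-D_-)-\EE_{P_s}[(D_+-D)(D-D_-)].\]
The product inside the expectation is nonnegative on $\Omega_0$ and at least $-B^2$ on $\Omega$. Also $P_s(\Omega\setminus\Omega_0)\le e^{\eta B}p$. Hence
\[\tilde X'=-\eta\Var_{P_s}D\ge-\eta\varphi(\tilde X)-\eta B^2e^{\eta B}p,\]
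which also holds when $\Omega_0$ is empty, as then $p=1$. Subtracting,
\[(X-\tilde X)'\le\eta B|X-\tilde X|+\eta B^2e^{\eta B}p.\]
Gr\"onwall's inequality, applied on each interval where $X>\tilde X$, gives $X-\tilde X\le\eta B^2e^{2\eta B}p=O(\tau^2r^2p)$ on $[0,1]$. This proves \eqref{eq:central}.
\end{proof}

\subsection{Summing over the scales}\label{sec:sum}
Let $\w^*$ be the best weight vector in hindsight. Take a leaf containing $(1-m/T)\w^*+\mathbf 1/T$, and let $\uu$ be its proposal. As $r_J\le T^{-2}$, we have $\uu\ge(1-(m+2)/T)\w^*$. By \eqref{eq:compare},
\begin{equation}\label{eq:leaf}
\EE\sum_t\big(L^t(\uu)-L^t(\w^*)\big)=O(1).
\end{equation}

At a cell of depth $j$, the sum of $\mix_{Y^t}$ over all rounds telescopes, as usual for exponential weights. It is at most the total loss of any one child plus $\eta_j^{-1}\ln(2mb^{m-1})$. We apply this along the path from the root to our leaf. The path is random, but the bounds in Lemma~\ref{lem:merge} depend only on the depth and on $Q(Y^t)$.

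Those bounds contribute $o(1)$ in expectation. Indeed, $Tr_j^2e^{-q_j/2}\le e^{-\sqrt\tau/2}$, so by \eqref{eq:tail} the middle case contributes $O(J\tau^{3+d/2}e^{-\sqrt\tau/2})$. The last case is needed with probability $O(\tau^{d/2}T^{-5})$ in each round, so it contributes $o(1)$ by Cauchy--Schwarz. The expected regret is therefore at most
\[O(1)+\ln(2mb^{m-1})\sum_{j<J}\frac1{\eta_j}.\]
Here $\ln(2mb^{m-1})=(1+O(\tau^{-1/2}))(m-1)\ln b$. The numbers $\ln(Tr_j^2)$ descend from $\tau$ in steps of $2\ln b=O(\sqrt\tau)$, and $J\ln b=O(\tau)$. Since $\kappa$ is an increasing polynomial on $[0,\infty)$,
\[2\ln b\sum_{j<J}\kappa(q_j)=\big(1+O(\tau^{-1/2})\big)\int_0^\tau\kappa(2s)\,ds.\]
In the blind protocol, the extra terms $\tau^{3/2}$ add $O(\tau^{5/2})$, which is of lower order. This proves the upper bound in Theorem~\ref{thm:main}.

\begin{corollary}\label{cor:ext}
(a) The upper bound also holds for conservative experts, meaning that $Y-\mu_i$ is, given report $i$, a centered Gaussian with covariance at most $A_i^{-1}$. (b) A sighted aggregator that may output any density can achieve expected regret $O(\log T)$.
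\end{corollary}

\begin{proof}
For (a), we used only that each $Q_i(Y)$ is stochastically dominated by $\chi^2_d$. For (b), output the Bayesian mixture of the pools at the $T^{O(1)}$ leaves, starting from a uniform prior. Its total loss is within $O(\log T)$ of that of the best leaf, and \eqref{eq:leaf} applies.
\end{proof}

\section{Proof of the lower bound}

\subsection{Outline of proof}
The adversary sets one expert at a time against all the others, who share a common report. It maintains a number $c$, and makes $c$ the best weight to put on that expert in expectation. It then moves $c$ in the direction that the outcome favored. No algorithm can do better in expectation than the sequence of values of $c$, but the final value does.

We use $k=2$ coordinates in the sighted protocol with $d\ge2$, and $k=1$ otherwise. The remaining coordinates are independent standard normals, reported as such by everyone. We encode a Gaussian on $\RR^k$ with diagonal covariance by the coordinatewise increasing affine map $g$ that standardizes it. A \emph{draw} is a triple $(g_0,g_1,y)$ of two reports and an outcome. Its \emph{residuals} are $z_0:=g_0(y)$ and $z_1:=g_1(y)$. We write $L(c)$ for its loss when $g_1$ has weight $c\in[0,1]$.

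The following two lemmas are proved in Appendix~\ref{appx}. The first builds a hard round subject only to a constraint on the residuals. The second shows that this constraint is as good as calibration.

\begin{lemma}\label{lem:hard}
Let $s$ be large, $0<\lambda\le s^{-4}e^{-s}$, and $c\in[0,1]$. There is a law on draws, with reports in a fixed compact set of nondegenerate Gaussians, such that $\ell:=L'(c)$ and $h:=\max_{[0,1]}L''$ satisfy the following.
\begin{enumerate}[label=(\roman*)]
\item Each of $z_0$ and $z_1$ is standard normal.
\item $\EE\,\ell=0$. In the sighted protocol, moreover, $\EE[\ell\mid g_0,g_1]=0$.
\item $\EE\,h=(1+o(1))\lambda$ and $\EE\,\ell^2=(1+o(1))\kappa(2s)\lambda$ as $s\to\infty$, uniformly in $\lambda$ and $c$.
\item $h\le1$, and $|L'|\le1$ on $[0,1]$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:hide}
Consider a law on draws with reports in a fixed compact set and standard normal residuals. For every $\gamma>0$ there is a random affine change of coordinates, independent of the draw, such that the law of the transformed draw is within $\gamma$ in total variation of a law with the calibration property.
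\end{lemma}

\subsection{From hard rounds to regret}
We first let the adversary use the laws of Lemma~\ref{lem:hard} directly. Fix $\delta\in(0,1/4)$ and let $n:=\lfloor T/(m-1)\rfloor$. For each $i<m$ there is a block of $n$ rounds in which Expert $i$ reports $g_1$ and the others report $g_0$. The losses in this block depend only on $w_i$. In leftover rounds all experts agree.

Within a block, define
\[s_t:=(1-2\delta)\tau-(1-3\delta)\tau\,\frac tn,\qquad I_t:=T^{1-\delta}e^{-s_t},\qquad\kappa_t:=\kappa(2s_t),\qquad\lambda_t:=\kappa_t(I_t-I_{t-1}).\]
Then $I_0=T^\delta$, $s_t\ge\delta\tau$, and $\lambda_te^{s_t}=O(\tau^3T^{-\delta})\le s_t^{-4}$. The adversary starts from $c_1:=1/m$, uses Lemma~\ref{lem:hard} with parameters $(s_t,\lambda_t,c_t)$ in round $t$, and updates
\[c_{t+1}:=c_t-\frac{\ell_t}{\kappa_tI_t}.\]
If ever $|c_t-1/m|>1/(2m^2)$, it stops, and all experts agree for the rest of the block. Let $u:=c_{n+1}$. Steps have size at most $1/I_0$, so $|u-1/m|\le1/m^2$. The values of $u$ from the $m-1$ blocks are therefore the first coordinates of a vector in $\Delta^m$, which we use as the comparator.

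By (ii), $(c_t)$ is a martingale. By (iii), step $t$ has conditional variance at most
\[(1+o(1))\frac{I_t-I_{t-1}}{I_t^2}\le(1+o(1))\Big(\frac1{I_{t-1}}-\frac1{I_t}\Big).\]
So, given the first $t$ rounds, $u$ has mean $c_{t+1}$ and variance at most $(1+o(1))/I_t$. By Doob's inequality, the adversary stops with probability $O(1/I_0)=o(1)$.

Convexity gives $L^t(w_i^t)\ge L^t(c_t)+\ell_t(w_i^t-c_t)$. By (ii), the last term has mean zero in either protocol. Taylor's theorem gives $L^t(u)\le L^t(c_t)+\ell_t(u-c_t)+\frac12h_t(u-c_t)^2$. Conditioning on the first $t$ rounds and using $h_t\le1$, we obtain
\begin{align*}
\EE\big[L^t(w_i^t)-L^t(u)\big]&\ge\frac{\EE\,\ell_t^2}{\kappa_tI_t}-\frac{\EE\,\ell_t^2}{2(\kappa_tI_t)^2}-(1+o(1))\frac{\EE\,h_t}{2I_t}\\
&\ge\Big(\frac12-o(1)\Big)\frac{\lambda_t}{I_t}=\Big(\frac12-o(1)\Big)\kappa(2s_t)(s_{t-1}-s_t),
\end{align*}
uniformly in $t$. Summing over rounds and blocks, the expected regret of every algorithm is at least
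\begin{equation}\label{eq:lower}
(1-o(1))\,\frac{m-1}2\int_{\delta\tau}^{(1-2\delta)\tau}\kappa(2s)\,ds.
\end{equation}

\subsection{Making the experts calibrated}
In each round, apply a fresh change of coordinates from Lemma~\ref{lem:hide}. This preserves differences of losses, and a randomized algorithm could simulate it, so \eqref{eq:lower} still holds. Next replace each law by the nearby calibrated one. The two games can be coupled to coincide outside an event $E$ of probability at most $T\gamma$. After a discrepancy, the adversary lets all experts agree.

By Lemma~\ref{lem:hard}(iv), the regret in the first game is at most $T$. In the calibrated game, comparing with uniform weights through \eqref{eq:compare} shows that the regret is at least $-\frac12\sum_t(d\ln m+Q(Y^t))$. This sum has $L^2$ norm $O(T)$. So $E$ lowers the expected regret by at most $O(T^2\gamma+T\sqrt{T\gamma})$, which is $o(1)$ for $\gamma=T^{-4}$. Thus $\mathcal R_T$ is at least \eqref{eq:lower}. Since $\delta$ is arbitrary, Theorem~\ref{thm:main} follows.

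\section{Conclusion}
For calibrated Gaussian experts, committing to weights in advance costs a factor of two in regret when $d\ge2$, and a factor asymptotic to $\frac23\ln T$ when $d=1$. The difference comes from whether two outliers can pull the weights in opposite directions through the variances alone.

Our asymptotics hold $m$ and $d$ fixed, and it would be useful to know the answer when $d$ grows with $T$. Algorithm~\ref{alg} has $T^{O(m)}$ cells, so attaining the same constants in time polynomial in $m$ is open. Finally, our adversary uses covariances of widely varying scale. We do not know whether the constants change when all covariances lie in a fixed compact set.

\appendix
\section{Omitted proofs}\label{appx}

\begin{proof}[Proof of Lemma~\ref{lem:hard}]
Suppose that $g_0=\id$ and $g_1(y)_l=y_l+\eps(\alpha_ly_l+\beta_l)$, with $\alpha,\beta=O(1)$. Then every pool has mean and covariance within $O(\eps)$ of those of $N(0,I)$. Applying \eqref{eq:derivs} with $D(y)=\frac12(|g_1(y)|^2-|y|^2)$ gives, uniformly on $[0,1]$,
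\begin{equation}\label{eq:expand}
L'=\tfrac12\big(|z_1|^2-|z_0|^2\big)-\eps\sum_l\alpha_l+O(\eps^2),\qquad L''=\eps^2\big(2|\alpha|^2+|\beta|^2\big)+O(\eps^3).
\end{equation}
Swapping the two reports replaces $L(c)$ by $L(1-c)$. We call $\ell=L'(c)$ the \emph{slope} of a draw.

\emph{Step 1: a nearly balanced pair.} Let $r:=\sqrt{2s}-4$, and let $x\in[r,r+1]$ and $x'\in[0,1]$ be independent and uniform. Form two draws according to the table, where $\eps:=(\lambda e^s/H)^{1/2}\le s^{-2}$.
\begin{center}
\begin{tabular}{lllcc}
\toprule
Case & $g(y)$ & The two draws & $S$ & $H$\\
\midrule
Blind & $(1+\eps)y$ & $(\id,g,x)$, $(g,\id,x)$ & $x^2-1$ & $2$\\
Sighted, $d\ge2$ & $((1+\eps)y_1,(1-\eps)y_2)$ & $(\id,g,(x,x'))$, $(\id,g,(x',x))$ & $x^2-x'^2$ & $4$\\
Sighted, $d=1$ & $y+\eps$ & $(\id,g,x)$, $(\id,g,-x)$ & $x$ & $1$\\
\bottomrule
\end{tabular}
\end{center}
With probability $\frac12$, swap the reports in both draws. Give each draw mass $\frac12$. Because of the swap, $z_0$ and $z_1$ have the same law. By \eqref{eq:expand}, the two slopes are $\pm\eps S(1+O(\eps))$, with opposite signs, and both draws have $h=H\eps^2(1+O(\eps))$. In every case $S^2/H=(1+o(1))\kappa(2s)$. In the sighted cases, the two draws have identical reports.

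\emph{Step 2: exact balance.} From the draw with the larger absolute slope, remove just enough mass to make the pair's mean slope zero. The removed mass is $O(\eps)$. We put it back in a form that has the same residuals and is balanced by itself.

Let $(z_0,z_1)$ be the residuals of a removed draw, and let $\sigma$ be the sign of $|z_1|^2-|z_0|^2$. Pick $\xi$ uniformly from $[-4,-3]^k$, and define
\[\tilde g(y)_l:=y_l+\eps\alpha_l(y_l-\xi_l),\qquad\alpha_l:=\frac{z_{1,l}-z_{0,l}}{\eps(z_{0,l}-\xi_l)}.\]
Then $\tilde g(z_0)=z_1$ and $\tilde g(\xi)=\xi$. In the coordinate where $|z_{0,l}|$ is about $r$, the number $\sigma\alpha_l$ is $1+o(1)$ in the first two cases and $(1+o(1))/r$ in the third. The other coordinate, present only in the second case, has $|\alpha_l|\le1/3$. So $\alpha=O(1)$ and $\sigma\sum_l\alpha_l\ge1/(2r)$. Now \eqref{eq:expand} shows the following.
\begin{itemize}
\item The draw $(\id,\tilde g,z_0)$ has residuals $(z_0,z_1)$ and slope $\sigma\eps S(1+o(1))$.
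\item The draw $(\id,\tilde g,\xi)$ has residuals $(\xi,\xi)$. Its slope has sign $-\sigma$, and absolute value between $\eps/(3r)$ and $O(\eps)$.
\end{itemize}
Both have $h=O(\eps^2)$. Give the removed mass to the first. Give the second whatever mass makes the mean slope of the two vanish; this is $O(\eps r^3)=o(1)$.

Averaging over all random choices yields a measure $\rho$ on draws, of total mass $1+o(1)$. It is a mixture of pairs with mean slope zero, and in the sighted cases each pair shares its reports. Moreover
\[\int h\,d\rho=(1+o(1))H\eps^2,\qquad\int\ell^2\,d\rho=(1+o(1))\kappa(2s)H\eps^2.\]
The joint measure of $(z_0,z_1)$ differs from that of Step 1 only by added mass on the diagonal. So $z_0$ and $z_1$ still have a common marginal $\rho_*$. It has Lebesgue density $O(1)$ and is supported in $\{|z|\le r+3\}$.

\emph{Step 3: filling in with agreement.} On that ball, the standard normal density is at least $(2\pi)^{-1}e^{-s+\sqrt{2s}-1/2}$. Hence $N(0,I)-e^{-s}\rho_*$ is a nonnegative measure for large $s$. Our law is $e^{-s}\rho$ together with the draws $(\id,\id,z)$, where $z$ is distributed according to this difference. It has total mass one and satisfies (i). The added draws have constant loss, so (ii) and (iii) follow from Step 2 and $\lambda=e^{-s}H\eps^2$. Finally, $|L'|=O(\eps r^2)$ and $h=O(\eps^2)$, which gives (iv).
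\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:hide}]
Independently in each coordinate, apply the map $y\mapsto Uy+V$, where $\ln U$ is uniform on $[-R,R]$ and $V$ is independent and uniform on $[-e^{2R},e^{2R}]$. A reported mean and standard deviation $(\mu,\sigma)$ become $(U\mu+V,U\sigma)$, and the residuals do not change. Let $\pi$ be the law of the report whose means and standard deviations are the pairs $(V,U)$. Given the original draw, each transformed report has law within $O(1/R)$ of $\pi$ in total variation, because $\ln U$ is shifted by $O(1)$ and $V$ by $O(e^R)$.

For $i\in\{0,1\}$, let $P_i$ be the joint law of transformed report $i$ and the transformed outcome. Let $P_*$ be the law of a report drawn from $\pi$ together with an outcome drawn from that report. Under $P_*$ the residual is standard normal and independent of the report. Since $z_i$ is standard normal, and a report and residual determine the outcome, $P_i$ is within $O(1/R)$ of $P_*$.

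Let $a_i\le1$ be the density of the measure $\min(P_i,P_*)$ with respect to $P_i$, and keep a transformed draw with probability $a_0a_1$. The kept draws have total mass $1-O(1/R)$, and their two report--outcome marginals satisfy $P_i'\le P_*$. These marginals come from one measure, so they agree on the outcome. Therefore the nonnegative measures $P_*-P_0'$ and $P_*-P_1'$ also agree on the outcome. Couple them by making the two reports conditionally independent given the outcome, and add the result to the kept draws. In the resulting probability law both report--outcome marginals equal $P_*$, so both experts are calibrated. Taking $R$ large completes the proof.
\end{proof}

\end{document}
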